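# Beyond one-step retrieval: trading time for load in Hopfield-like networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ binary neurons with pairwise couplings, no hidden units and deterministic parallel dynamics, storing $\alpha N$ random patterns as $N\to\infty$. For every fixed load $\alpha$, we construct a non-symmetric coupling matrix with self-couplings that has all the patterns as fixed points. It retrieves them exactly in $O((1+\alpha)\log(2+\alpha))$ steps, from every cue with at most $N^{1/4}$ errors and, with high probability, from a random cue of any fixed positive overlap. Conversely, at large $\alpha$, every matrix needs order $\alpha/\log\alpha$ steps to raise the overlap of a random cue by a fixed amount. Above $\alpha=2$, both self-couplings and asymmetry are necessary for correcting even single errors. Finally, for $\alpha<1/3$ and couplings of unrestricted precision, three steps can correct a linear number of arbitrary errors, while one step corrects only $O(\sqrt N)$.

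## 1 Introduction

The Hopfield network [1] stores binary patterns as attractors of a threshold dynamics, and its performance depends on the choice of the coupling matrix. Hebb's rule accommodates about $0.14N$ random patterns if a few errors are tolerated [2], and $N/(4\log N)$ if none are [3]. Below the latter load, a linear number of arbitrary errors is removed in $O(\log\log N)$ parallel steps [4]. The projection rule stores up to $N$ patterns [5]. The dreaming kernel [6] interpolates between the two, and its capacity for approximate retrieval is estimated at about $1.07N$ [7].

Without self-couplings, no matrix has asymptotically more than $2N$ unbiased random patterns as fixed points [8, 9]. Larger capacities have been obtained by changing the problem, for instance with specially designed patterns [10, 11] or higher-order interactions [12].

Our starting point is the work of Agliari, Fachechi and Luongo [13]. They determine the spectrum of the dreaming kernel for $\alpha\le1$ and use it, within a Gaussian approximation, to predict the overlap reached from a random cue. Two features of their setting matter here: the diagonal of the matrix is retained, and retrieval is judged after one parallel update. A large diagonal trivially makes any pattern a fixed point. For Hebb's rule this produces an apparent high-capacity regime [14], in which the basins of attraction vanish [15]. We ask how far retrieval can be improved in the setting of [13] when the matrix is arbitrary and $T$ updates are allowed.

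The answer is that the attainable load is proportional to $T$, up to logarithmic factors. In particular, $2N$ is not a limit on retrieval. To our knowledge, no pairwise network without hidden units was previously known to retrieve more than $2N$ unbiased random patterns. The difficulty is that every neuron must end up carrying its own bit of the pattern, including the neurons that performed the decoding. Moreover, nothing may move at an exact pattern, although a single error must start the decoding.

Several ingredients are borrowed. We count network behaviours as in [8, 16]. Reading many bits from one weight is the bit-extraction idea of [17]. One-hot internal representations go back at least to [18], and clocks built from asymmetric Hebbian terms to [19]. Our interpolation lemma is a version of the dual certificates of [20].

We first fix the setting (Sec. 2). We then state the bounds that hold for all matrices (Sec. 3), present the constructions (Sec. 4) and discuss what remains open (Sec. 5). All proofs are in the Appendices.

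## 2 The framework: networks, cues and overlaps

The patterns $\xi^1,\dots,\xi^P\in\{-1,+1\}^N$ are independent and uniform, with $P=\lfloor\alpha N\rfloor$ and $\alpha>0$ fixed. "With high probability" (w.h.p.) refers to the patterns, as $N\to\infty$. A real $N\times N$ matrix $J$, which may depend on the patterns, defines the dynamics
$$\sigma^{(n+1)}=F(\sigma^{(n)}),\qquad F(\sigma)=\operatorname{sign}(J\sigma).$$
We only consider matrices for which no field $(J\sigma)_i$ vanishes on the hypercube, so no tie-breaking rule is needed. We write $F^T$ for the $T$-fold iterate and $H$ for the binary entropy in bits.

**Definition 1.** The matrix $J$ *stores* the patterns if $F(\xi^\mu)=\xi^\mu$ for all $\mu$. It *corrects $R$ errors in $T$ steps* if, in addition, $F^T(\sigma)=\xi^\mu$ for every $\mu$ and every $\sigma$ within Hamming distance $R$ of $\xi^\mu$.

**Definition 2.** A *random cue of overlap $p$* for $\xi^\mu$ is $\sigma_i=\eta_i\xi_i^\mu$, where the $\eta_i$ are independent signs of mean $p$. The *$T$-step overlap* is
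$$m^{(T)}(p)=\frac1{NP}\sum_{\mu=1}^P\mathbb E_\eta\big\langle \xi^\mu,F^T(\eta\odot\xi^\mu)\big\rangle .$$

**Remark 1.** For $T=1$ these are the two criteria of [13]. Definition 2 gives the one-step magnetization. Definition 1 requires the attractiveness of each pattern, defined there as an infimum over a Hamming ball, to be positive.

## 3 General limits on the coupling matrices

At high load, any fixed improvement over the cue takes time.

**Theorem 1.** *Let $\alpha\ge1$, $T\ge1$ and $0<p<m\le1$ be fixed, and suppose that*
$$T\log_2(e\alpha)<\alpha\Big[H\Big(\frac{1-p}2\Big)-H\Big(\frac{1-m}2\Big)\Big].\tag{1}$$
*Then, w.h.p., every matrix $J$ has $m^{(T)}(p)<m$.*

The next statement identifies the matrices that can operate above the Cover–Gardner load. Its first half is Cover's bound [8].

**Proposition 1.** *Let $\alpha>2$. W.h.p., every matrix that stores the patterns has $J_{ii}>0$ for all $i$. If it also corrects one error in some number of steps, it is not symmetric.*

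A single update is also very limited against arbitrary errors.

**Proposition 2.** *For every $\alpha>0$, w.h.p., any matrix that corrects $R$ errors in one step has $R\le1+N/\sqrt P$.*

The three statements are proved in App. A.

**Remark 2.** By Proposition 1, no function of the Hebbian matrix, whatever diagonal is added to it, corrects single errors above $\alpha=2$. By Proposition 2, the worst-case attractiveness of [13] cannot be positive for all patterns on balls of linear radius, for any matrix.

## 4 Self-couplings at work: retrieval at every load

The construction needs linear forms with prescribed values on some patterns and small values on all the others. Write $\xi^0=(1,\dots,1)$.

**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. Let $L=\lfloor c_0N/\log(2+\alpha)\rfloor$, and fix a set $D$ of at least $N/7$ neurons. W.h.p., for every $\mathcal G\subseteq\{1,\dots,P\}$ with $|\mathcal G|\le L$ and all real targets with $|t_\nu|\le t$, $\nu\in\mathcal G$, there is a vector $r$ supported on $D$ such that*
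$$\langle r,\xi^\nu\rangle=t_\nu\quad(\nu\in\mathcal G),\qquad |\langle r,\xi^\nu\rangle|\le4t\sqrt{|\mathcal G|/L}\quad(\nu\in\{0,\dots,P\}\setminus\mathcal G),$$
*and $\|r\|_\infty\le3t\sqrt{|\mathcal G|}/|D|$.*

The proof is in App. B. We can now state the main result.

**Theorem 2.** *There is an absolute constant $C$ such that, for every fixed $\alpha>0$, the following holds for some $T\le C(1+\alpha)\log(2+\alpha)$. W.h.p. there is a matrix $J$, with integer entries of modulus at most $N^6$, such that:*

1. *$J$ stores the patterns and corrects $\lfloor N^{1/4}\rfloor$ errors in $T$ steps;*
2. *for every fixed $p\in(0,1)$, if $N\ge N_0(\alpha,p)$, then for every $\mu$ a random cue $\sigma$ of overlap $p$ satisfies $F^T(\sigma)=\xi^\mu$ with probability at least $1-N^{-10}$.*

The proof is in App. C. The same matrix serves for all $p$.

Let $T^*(\alpha,p)$ be the least $T$ such that, for every $m<1$, w.h.p. some matrix stores the patterns and has $m^{(T)}(p)\ge m$. Theorems 1 and 2 give at once the following.

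**Corollary 1.** *For $\alpha\ge1$ and $0<p<1$,*
$$H\Big(\frac{1-p}2\Big)\frac{\alpha}{\log_2(e\alpha)}\ \le\ T^*(\alpha,p)\ \le\ 2C\alpha\log(2+\alpha).$$

**Remark 3.** The mechanism is as follows. Self-couplings make each neuron hold its state. Each small class of patterns owns a few *sensors*, tuned to the edge of instability at the patterns of that class. An error tips them and starts a *clock* belonging to the class. The network then identifies the pattern and rewrites it. Each of the neurons in charge reads about $\alpha\log\alpha$ bits from one real number by successive approximation, and the part of the pattern already written serves as its register. The clock and the sensors are restored last. Since they need to know only their own class, no neuron has to compute its own bit of all $P$ patterns from the other bits, which is the task that Cover's bound forbids.

At moderate load, a shorter construction handles a linear number of arbitrary errors.

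**Theorem 3.** *For every $0<\alpha<1/3$ there is $\rho>0$ such that, w.h.p., some real matrix corrects $\lfloor\rho N\rfloor$ errors in three steps.*

The proof is in App. D. This matrix also uses asymmetry and self-couplings, and we claim no polynomial bound on its precision.

## 5 Discussion of the results

For the dynamics and the cues of [13], the optimal retrieval time is $\alpha^{1+o(1)}$ as $\alpha\to\infty$, the limit $N\to\infty$ being taken first. Exact retrieval from any fixed positive overlap is possible at every load. Symmetric matrices, and hence spectral modifications of Hebb's rule, fail to correct single errors above $\alpha=2$.

The matrices built here are asymptotic existence results, and we do not propose them as learning rules. Three questions remain open.

- The bounds of Corollary 1 differ by a factor of order $\log^2\alpha$.
- For $\alpha\ge1/3$ we prove a worst-case radius of only $N^{1/4}$. The linear number of errors in Theorem 2 concerns random cues.
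- Proposition 2 and Theorem 3 do not decide whether two steps can correct a linear number of arbitrary errors at positive load.

## A Proof of Theorem 1 and Propositions 1 and 2

We use the standard bound [8, 16]: on any $P\ge N$ points of $\mathbb R^N$, homogeneous threshold functions produce at most $\sum_{k\le N}\binom Pk\le(eP/N)^N$ sign vectors.

**Theorem 1.** Choose $m'\in(p,m)$ for which (1) still holds, and put $q=(1-p)/2$ and $\delta=(1-m')/2$. Draw one cue for each pattern. The $P\times N$ array $\Sigma$ of cues is independent of the noise array $\eta$, and the array of patterns is $\Xi=\eta\odot\Sigma$.

Fix $\Sigma$. Applying the counting bound to each neuron at each step, the array of states at time $T$ takes at most $(e\alpha)^{TN^2}$ values as $J$ varies. Let $\mathcal A(\Sigma)$ be the set of arrays within Hamming distance $\delta NP$ of one of these values. Then
$$|\mathcal A(\Sigma)|\le(e\alpha)^{TN^2}2^{NPH(\delta)}.$$
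Outside an event of probability $o(1)$, the array $\eta$ takes a value whose probability is at most $2^{-NP(H(q)-o(1))}$. Hence (1) gives $\mathbb P(\Xi\in\mathcal A(\Sigma))\to0$.

Now fix any $\Xi$ for which some $J$ has $m^{(T)}(p)\ge m$. Hoeffding's inequality over the $P$ independent cues gives $\Xi\in\mathcal A(\Sigma)$ with conditional probability $1-o(1)$, uniformly in $\Xi$. Such arrays $\Xi$ therefore have total probability $o(1)$. ∎

**Proposition 1.** For fixed $i$, the signs $\xi^\mu_i$ are independent of the other coordinates. The probability that some $v$ satisfies
$$\xi_i^\mu\sum_{j\ne i}v_j\xi_j^\mu>0\quad\text{for all }\mu\tag{2}$$
is thus at most $2^{-P}\sum_{k\le N}\binom Pk$, which is exponentially small for $\alpha>2$. So, w.h.p., (2) has no solution for any $i$. If $J$ stores the patterns and $J_{ii}\le0$, its $i$-th row is a solution. This proves the first claim.

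For symmetric $J$ we use the classical Lyapunov function [21]:
$$\|J\sigma\|_1=\langle F(\sigma),J\sigma\rangle=\langle\sigma,JF(\sigma)\rangle\le\|JF(\sigma)\|_1 .$$
Let $\sigma$ be $\xi^\mu$ with site $i$ flipped. If $\sigma$ reaches $\xi^\mu$, it is not a fixed point, so
$$\langle\sigma,J\sigma\rangle<\|J\sigma\|_1\le\|J\xi^\mu\|_1=\langle\xi^\mu,J\xi^\mu\rangle .$$
The difference between the two ends is $4\xi^\mu_i\sum_{j\ne i}J_{ij}\xi^\mu_j$. The $i$-th row would again solve (2). ∎

**Proposition 2.** We may assume $2\le R\le N$. Let $U$ index the $R-1$ largest values of $|J_{1j}|$, $j\ne1$, and let $b$ be the smallest of these values. Starting from $\xi^\mu$, flip the sites $j\in U$ with $\xi^\mu_1J_{1j}\xi_j^\mu>0$. Neuron 1 must then be updated correctly for both values of $\sigma_1$. Averaging the two inequalities gives
$$\xi_1^\mu\sum_{j\notin U\cup\{1\}}J_{1j}\xi_j^\mu>\sum_{j\in U}|J_{1j}|\ge(R-1)b .$$
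Averaging over $\mu$ shows that $b>0$ and
$$R-1<\sum_{j\ne1}\Big|\frac1P\sum_\mu\xi_1^\mu\xi_j^\mu\Big|.$$
The summands are independent, with mean $(\sqrt{2/\pi}+o(1))/\sqrt P$ and variance at most $1/P$. Their sum is at most $N/\sqrt P$ w.h.p. ∎

## B Proof of Lemma 1

Let $X$ have rows $\xi^0,\dots,\xi^P$ restricted to $D$, and put $d=|D|$. For a fixed unit vector $y$, the variables $|(X^\top y)_i|$ are independent. By symmetry, their law is unchanged if $\xi^0$ is replaced by a random pattern. They are therefore uniformly subgaussian, with mean in $[2^{-1/2},1]$ by Khintchine's inequality. Hence $\|X^\top y\|_1\in[0.6d,1.1d]$ except with probability $2e^{-cd}$, where $c$ is absolute.

Take a $1/10$-net of the unit sphere in each coordinate subspace of dimension $\min(2L,P+1)$. The logarithm of the total number of points is at most $C'c_0\log(1/c_0)N$, with $C'$ absolute. For small $c_0$, a union bound and approximation by the nets give, w.h.p.,
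$$0.4\,d\,\|y\|_2\le\|X^\top y\|_1\le1.3\,d\,\|y\|_2\quad\text{for all $2L$-sparse }y.\tag{3}$$

For arbitrary $y$, split $\mathcal G^c$ into blocks $I_1,I_2,\dots$ of size $L$ (the last may be shorter), in decreasing order of $|y_\nu|$. Then $\sum_{j\ge2}\|y_{I_j}\|_2\le\|y_{\mathcal G^c}\|_1/\sqrt L$. Apply the lower bound in (3) on $\mathcal G\cup I_1$ and the upper bound on the other blocks. This gives
$$\sum_{\nu\in\mathcal G}t_\nu y_\nu\le t\sqrt{|\mathcal G|}\,\|y_{\mathcal G}\|_2\le t\sqrt{|\mathcal G|}\Big(\frac3d\|X^\top y\|_1+\frac4{\sqrt L}\|y_{\mathcal G^c}\|_1\Big).$$
The right-hand side is the support function of a compact convex set, namely the set of vectors $Xr+z$ with $\|r\|_\infty\le3t\sqrt{|\mathcal G|}/d$, $z_{\mathcal G}=0$ and $\|z\|_\infty\le4t\sqrt{|\mathcal G|/L}$. This set therefore contains the target vector extended by zero. ∎

## C Proof of Theorem 2

Put $\ell=\log N$, $\lambda=1/\ell$ and $\tau=N^{-2}$. Implicit constants may depend on $\alpha$.

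### C.1 Layout

Let $G=\lceil C_1(1+\alpha)\log(2+\alpha)\rceil$. Split the patterns into *groups* $\mathcal G_1,\dots,\mathcal G_G$ of size at most $\lceil P/G\rceil$. Choose the absolute constant $C_1$ so that $G\ge2$ and this size is at most $\min(L/600,N/7)$. Split each group into as few *classes* of size at most $N^{0.7}$ as possible. There are $O(N^{0.3})$ classes.

Arrange the neurons in $7G$ rows of length $\lceil N/(7G)\rceil$, named
$$a_l,\ c_l,\ d_l,\ h_l,\ x_l,\ y_l,\ z_l\qquad(l=1,\dots,G,\text{ read modulo }G).$$
Fewer than $7G$ positions are left vacant, all in the $z$ rows. Let $D$ be the union of the $d$ rows. Fix a map $\iota$ from the patterns to the neurons of the $c$ rows that is injective on each group.

The program in C.3 has $Q\le46G+7$ instructions. Give each class $\gamma\subseteq\mathcal G_l$ two sets of neurons in row $z_l$:

- a *clock* $\mathcal C_\gamma$, whose size $w\sim N^{0.7}/(20(1+\alpha))$ is a multiple of $2^Q$;
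- a set $\mathcal S_\gamma$ of $\lceil N^{0.3}\rceil$ *sensors*.

These sets can be taken disjoint, since together they need less than half of the row. Choose $\kappa^1,\dots,\kappa^Q\in\{-1,+1\}^w$ orthogonal to each other and to the constant vector, and set
$$u_{\gamma s}(\sigma)=\frac1w\langle\kappa^s,\sigma_{\mathcal C_\gamma}\rangle,\qquad S_\gamma(\sigma)=\frac1{|\mathcal S_\gamma|}\sum_{i\in\mathcal S_\gamma}\sigma_i,\qquad m_\nu(\sigma)=\frac1{|D|}\sum_{i\in D}\xi_i^\nu\sigma_i .$$

For each $l$, list the $6G$ rows outside $D$ as $q^l_1,\dots,q^l_{6G}$, in this order:

- first $y_l,z_l,a_l,c_l,h_l$;
- then $x_j,y_j,z_j,a_j,c_j,h_j$ for $j=l-1,l-2,\dots,l-G+1$;
- finally $x_l$.

Put $\varepsilon_k=-1$ if $q^l_k$ is an $x$ row and $k<6G$, and $\varepsilon_k=1$ otherwise.

### C.2 Couplings

The matrix is defined by the linear forms
$$(J\sigma)_i=\sigma_i+W_i(\sigma)+\sum_{\gamma,s}\theta_i^{\gamma s}u_{\gamma s}(\sigma).\tag{4}$$
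The numbers $\theta^{\gamma s}_i$ are specified in C.3 and satisfy $|\theta^{\gamma s}_i|\le4\ell$.

In a formula for $W_i$, the name $q$ of a row denotes the state of its neuron in the column of $i$, or zero if that position is vacant. Likewise, $\xi^\nu(q)$ denotes the entry of $\xi^\nu$ there. Define the *bus* $\beta_l$ and the numbers $v^\nu$ by
$$\beta_l=\lambda\sum_{k=1}^G3^{-k}x_{l-k},\qquad v^\nu=\sum_{k=1}^G3^{-k}\xi^\nu(d_k).$$

| Neuron $i$ lies in | $W_i(\sigma)$ |
|---|---|
| $c_l$ | $\beta_l+\tau\sum_{\nu:\,\iota(\nu)=i}m_\nu(\sigma)$ |
| $h_l$ | $\beta_l+\tau\big(\tfrac12\sum_{\nu\in\mathcal G_l}v^\nu\sigma_{\iota(\nu)}-\sum_{k=1}^G3^{-k}a_k\big)$ |
| $a_l$ | $\beta_l+\tau\sum_{k=1}^Gh_k$ |
| $d_l$ | $\lambda a_l$ |
| $x_l$ | $\lambda\big(\langle r_i,\sigma\rangle-\sum_{k<6G}3^{1-k}\varepsilon_kq^l_k\big)$ |
| $\mathcal C_\gamma\subset z_l$ | $\beta_l+\ell\,\kappa^1_iS_\gamma(\sigma)+\langle r_i,\sigma\rangle$ |
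| $\mathcal S_\gamma\subset z_l$ | $\beta_l+\langle\omega_i,\sigma\rangle+\langle r_i,\sigma\rangle$ |
| $y_l$, or the rest of $z_l$ | $\beta_l$ |

The vectors $\omega_i\in\mathbb R^N$ have independent centred Gaussian entries of variance $\ell^{-4}/N$, independent of the patterns. The vectors $r_i$ come from Lemma 1, with the following targets.

**For $i\in x_l$.** At $\nu\in\mathcal G_l$ the target is $\sum_{k\le6G}3^{1-k}b_k^\nu$, with *digits* $b^\nu_k=\varepsilon_k\xi^\nu(q_k^l)$. There is one exception. A position that is vacant, or belongs to the clock or the sensors of the class of $\nu$, is called *dummy* and has digit $-1$. Lemma 1 gives $\|r_i\|_\infty=O(N^{-1/2})$ and
$$|\langle r_i,\xi^\nu\rangle|\le 6/\sqrt{600}<1/4\qquad(\nu\notin\mathcal G_l).\tag{5}$$

**For $i\in\mathcal C_\gamma$.** At $\nu\in\gamma$ the target is $\xi_i^\nu/4$.

**For $i\in\mathcal S_\gamma$.** Write $\phi_i(\sigma)=(J\sigma)_i-\sigma_i$. The targets at $\nu\in\gamma$ are chosen so that
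$$\phi_i(\xi^\nu)=\begin{cases}1-1/N&\text{if }\xi_i^\nu=-1,\\ \ell&\text{if }\xi^\nu_i=+1.\end{cases}\tag{6}$$
This is not circular, because the $\theta$'s do not depend on the $r$'s. Estimates (E1) and (E3) below do not involve the $r$'s either, and they show that these targets differ from the right-hand side of (6) by $o(1)$.

For clocks and sensors of class $\gamma$, Lemma 1 thus gives
$$\|r_i\|_\infty=O(\ell N^{-0.65}),\qquad\langle r_i,\xi^\nu\rangle=O(\ell N^{-0.15})\quad(\nu\notin\gamma).\tag{7}$$
Both (5) and (7) include $\nu=0$.

### C.3 The program

Fix $\mu\in\gamma\subseteq\mathcal G_g$. We describe the intended trajectory here, and verify it in C.4 and C.5.

At time 1 the state equals the cue outside $\mathcal S_\gamma$. At time 2 it equals the cue outside $\mathcal S_\gamma\cup\mathcal C_\gamma$, and $\mathcal C_\gamma$ is in state $\kappa^1$. From then on this clock is *running*: in state $\kappa^s$ it contributes exactly $\theta_i^{\gamma s}$ to (4). We call this contribution *instruction $s$*.

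A quantity is *known* if, given the patterns, it depends on $\gamma$ and $s$ but not on $\mu$ or the cue. An instruction can cancel any known quantity. It gives each neuron one of three commands.

- *Set to $\pm1$:* take $\theta_i^{\gamma s}=\pm4\ell$.
- *Keep:* take $\theta_i^{\gamma s}=0$.
- *Evaluate:* the state $\sigma_i$ is known, and $\theta_i^{\gamma s}$ cancels it together with the indicated known terms.

To *load* a row is to set it to $-1$ in one instruction and evaluate it in the next. A neuron is *idle* if its latest command was "set to $-1$". By default, idle neurons are set to $-1$ again and all others are kept. Every instruction $s<Q$ sets $\mathcal C_\gamma$ to $\kappa^{s+1}$ and $\mathcal S_\gamma$ to $-1$, overriding any command given to their row.

We repeatedly use the following fact. A sum $\sum_{j\ge k}3^{-j}b_j$ with $b_j=\pm1$ has the sign of $b_k$ and modulus at least $3^{-k}/2$.

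**Stage 1: identify the pattern.** Set all neurons outside $D\cup\mathcal C_\gamma$ to $-1$. Load the $c$ rows, cancelling the bus and subtracting a threshold $\tau/\ell$. The remaining field is
$$\tau\Big(\sum_{\nu:\,\iota(\nu)=i}m_\nu(\sigma)-1/\ell\Big).$$
The sum has at most $G$ terms, and $D$ still holds the cue. By (E5) below, only neuron $\iota(\mu)$ becomes $+1$.

**Stage 2: rewrite $D$.** For $k=1,\dots,G$, perform two loads.

- Load $h_g$, cancelling the bus, the constant $-\frac\tau2\sum_{\nu\in\mathcal G_g}v^\nu$ and the idle rows $a_j$, $j\ge k$. Inductively $a_j=\xi^\mu(d_j)$ for $j<k$. The remaining field is $\tau\sum_{j\ge k}3^{-j}\xi^\mu(d_j)$, so $h_g$ becomes $\xi^\mu(d_k)$.
- Load $a_k$, cancelling the bus and the idle $h$ rows. It copies $h_g$.

Then load all the $d$ rows simultaneously. They copy the $a$ rows, so $D$ now agrees with $\xi^\mu$. Set the $a$, $c$ and $h$ rows to $-1$.

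**Stage 3: rewrite the other rows.** We treat $q_k=q_k^g$ for $k=1,\dots,6G$. Inductively, apart from dummy positions, the earlier rows agree with $\xi^\mu$ and the others are idle.

First load $x_g$. Cancel the feedback from idle rows and from dummy positions, whose states are known. Cancel also the dummy digits of index below $k$. The remaining field is $\lambda\sum_{j\ge k}3^{1-j}b_j^\mu$, so $x_g$ becomes $b^\mu_k$. For $k=6G$ this is its final value.

If $k<6G$, the row $q_k$ has index $l=g-j$ for some $0\le j<G$. The bus $\beta_l$ gives $x_g$ the weight $\lambda3^{-(G-j)}$. The rows with larger weight are $x_{g-j-1},\dots,x_{g-G+1}$, and all of them are idle. Once they are cancelled, the bus has the sign of $x_g$ and modulus at least $\lambda3^{-G}/2$. There are two cases.

- If $q_k$ is not an $x$ row, load it with this cancellation. For neurons of another clock $\mathcal C_{\gamma'}$, cancel also $\ell\kappa_i^1S_{\gamma'}=-\ell\kappa^1_i$. This term is known because the sensors lie in the same row. The row copies $x_g$.
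- If $q_k=x_l$, so that $l\ne g$, first load $y_l$ with this cancellation. Then load $x_l$, cancelling only its own state. In the bracket defining $W_i$, the term $-y_l$ has modulus 1, while the others total at most $1/4+1/2$ by (5). Thus $x_l$ becomes $-b_k^\mu=\xi^\mu(x_l)$. Finally set $y_l$ to $-1$.

Each $k$ takes at most seven instructions. At the end, the state equals $\xi^\mu$ outside $\mathcal C_\gamma\cup\mathcal S_\gamma$.

**Stage 4: restore the clock and the sensors.** Instruction $Q$ evaluates $\mathcal C_\gamma$, cancelling $\ell\kappa_i^1S_\gamma=-\ell\kappa_i^1$. The remaining field is $\xi_i^\mu/4+o(1)$.

For $i\in\mathcal S_\gamma$ take $\theta_i^{\gamma Q}=-1$. By (6), the field is $-1+o(1)$ if $\xi_i^\mu=-1$, and $\ell-2+o(1)$ otherwise. The state at time $T=Q+2$ is therefore $\xi^\mu$.

### C.4 Control of the neglected terms

We treat two types of cue $\sigma$:

- (a) a cue with at most $N^{1/4}$ errors, for which we put $p=1$;
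- (b) a random cue of fixed overlap $p\in(0,1)$.

For any vector $v$ not depending on the cue,
$$|\langle v,\sigma\rangle-p\langle v,\xi^\mu\rangle|\le\begin{cases}2N^{1/4}\|v\|_\infty&\text{in case (a)},\\ 7\sqrt\ell\,\|v\|_2&\text{in case (b)}.\end{cases}\tag{8}$$
In case (b), by Hoeffding's inequality, (8) fails with probability at most $N^{-20}$. We apply it to $O(N)$ vectors.

On the intended trajectory, $D$ always equals the cue, the constant $-1$ or $\xi^\mu$. The same holds for each clock and each sensor set of the other classes. W.h.p. over the patterns and the $\omega$'s, the following estimates hold for all $\mu$, at $\xi^\mu$ and along the intended trajectory of any cue satisfying (8).

**(E1)** By Hoeffding's inequality and (8), $u_{\gamma's}=O(\sqrt{\ell/w})$ for any clock holding the pattern or the cue. So the clocks that are not running contribute $O(N^{0.3}\ell\sqrt{\ell/w})=O(N^{-0.04})$ to (4). Idle clocks contribute exactly zero.

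**(E2)** Similarly, $\ell S_{\gamma'}=O(N^{-0.04})$ for any sensor set holding the pattern or the cue.

**(E3)** We have $\langle\omega_i,\sigma\rangle=O(\ell^{-3/2})$. To see this, note first that $\|\omega_i\|_2\le2\ell^{-2}$ and $\|\omega_i\|_\infty\le N^{-1/2}$. Arbitrary changes on $\mathcal S_\gamma$ thus contribute $O(N^{-0.2})$. Up to such changes, each intended state equals the cue on a set $U$ and a vector $v$ off $U$. Here $U$ and $v$ depend only on the patterns, $\mu$ and the time. Gaussian tails and a union bound give
$$|\langle\omega_i,\xi^\mu1_U\rangle|+|\langle\omega_i,v1_{U^c}\rangle|=O(\ell^{-3/2}),$$
and it remains to apply (8) to $\omega_i1_U$.

**(E4)** By (7) and (8), $\langle r_i,\sigma\rangle=O(N^{-0.14})$ for clocks and sensors of the other classes. For class $\gamma$, this form equals $p$, $0$ or $1$ times its target at $\mu$, according to the state of $D$, with the same error. For the $x$ rows, $\lambda\langle r_i,\sigma\rangle=O(\ell^{-1/2})$.

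**(E5)** At the cue, $m_\nu=p\,\delta_{\mu\nu}+O(N^{-0.4})$ for all $\nu$. In every state, the terms multiplied by $\tau$ are $O(1/N)$, while the bus and the feedback to the $x$ rows are $O(\lambda)$.

These estimates justify every command.

- A neuron that is kept has field $\sigma_i+o(1)$.
- For a neuron that is set, all terms other than $\theta_i^{\gamma s}$ total at most $\ell+2$.
- In the evaluations of Stages 1 and 2, all other clocks are idle, so the stated fields are exact.
- In Stage 3, the stated fields have modulus at least a constant times $\lambda$, and the neglected terms are $o(\lambda)$.
- In Stage 4, the neglected terms are $o(1)$.

By induction, the dynamics follows the program once the intended state at time 2 is reached.

### C.5 Fixed points and the first two steps

At $\xi^\mu$ or at the cue, (E1)–(E5) give $|(J\sigma)_i-\sigma_i|\le1/4+o(1)$ for every $i\notin\mathcal S_\gamma$. These neurons hold their state. At $\xi^\mu$ the sensors also hold theirs, by (6). Hence $J$ stores the patterns.

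Now let the cue $\sigma$ differ from $\xi^\mu$. For $i\in\mathcal S_\gamma$ we have $\phi_i(\sigma)=p\,\phi_i(\xi^\mu)+o(1)$. So every sensor with $\xi^\mu_i=+1$ is in state $+1$ at time 1. Let $\mathcal S^-$ be the set of the remaining sensors. By (E2), $|\mathcal S^-|=(1/2+o(1))|\mathcal S_\gamma|$. We claim that a fraction of $\mathcal S^-$ bounded away from zero is also in state $+1$ at time 1.

*Case (b).* A sensor of $\mathcal S^-$ that is wrong in the cue has field $1+p+o(1)$, so it remains $+1$. Such sensors form at least a fraction $(1-p)/3$ of $\mathcal S^-$, except with probability $\exp(-c_pN^{0.3})$.

*Case (a).* Let $e=\sigma-\xi^\mu$ have $k$ nonzero entries, with $1\le k\le N^{1/4}$. Given the patterns and $e$, the variables $\langle\omega_i,e\rangle$ are independent centred Gaussians with standard deviation
$$\Delta=2\ell^{-2}\sqrt{k/N}.$$
Each exceeds $\Delta$ with probability more than $0.15$. So at least a tenth of those indexed by $\mathcal S^-$ do, except with probability $\exp(-cN^{0.3})$. There are only $\exp(O(N^{1/4}\ell))$ pairs $(\mu,e)$, so w.h.p. this holds for all of them.

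Discard the at most $Gk=o(|\mathcal S^-|)$ sensors whose bus is affected by an error. For the others, the remaining terms of $\phi_i$ come from $r_i$ and from the clocks, and have coefficients $O(\ell N^{-0.65})$. They change by $O(k\ell N^{-0.65})=o(\Delta)$. Thus
$$\phi_i(\sigma)\ge1-1/N+\Delta-o(\Delta)\ge1+\Delta/2,$$
and the sensor becomes $+1$. This proves the claim.

Consequently $S_\gamma(\sigma^{(1)})$ is bounded below by a positive constant, depending only on $p$. At the next update, the term $\ell\kappa_i^1S_\gamma$ drives $\mathcal C_\gamma$ to $\kappa^1$, while all neurons outside $\mathcal C_\gamma\cup\mathcal S_\gamma$ still hold their state. This is the intended state at time 2. In case (b), the total failure probability is below $N^{-10}$.

Finally, every field whose sign we used has modulus at least $N^{-3}$, and all entries of $J$ are at most 2 in modulus. Round the entries to multiples of $N^{-5}$, multiply by $2N^5$ and add the identity matrix. This preserves all those signs. The new entries are integers bounded by $N^6$, and every field is odd, hence nonzero. ∎

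## D Proof of Theorem 3

Put $\epsilon=(1-3\alpha)/3$. Partition the neurons into three sets:

- $A$, of size $\lfloor\epsilon N\rfloor$;
- $B$, of size $2P$, indexed by pairs $(\nu,t)$ with $1\le\nu\le P$ and $t=\pm1$;
- $D$, the rest, of size at least $(\alpha+2\epsilon)N$.

Write $\bar\sigma_A$ for the mean of $\sigma$ on $A$.

**Linear forms.** Multiplying columns by independent signs turns the matrix with rows $\xi^0_D,\dots,\xi^P_D$ into a matrix of independent signs. By the Bai–Yin theorem [22], its least singular value is $\sqrt{|D|}-\sqrt P+o(\sqrt N)$ w.h.p. There are therefore linear forms $m_0,\dots,m_P$, depending only on the coordinates in $D$, with
$$m_\nu(\xi^{\nu'})=\delta_{\nu\nu'},\qquad\sum_\nu m_\nu(e)^2=O(\|e\|_2^2/N)\quad\text{for all }e.\tag{9}$$
W.h.p. we also have $\sum_{\nu\ge1}(\bar\xi_A^\nu)^2=O(1)$ and $\max_{\nu\ge1}|\bar\xi_A^\nu|=o(1)$.

Let $V\subset\mathbb R^{D\cup A}$ be spanned by the restricted patterns and by $1_D-1_A$. The form
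$$f_0(\sigma)=\bar\sigma_A+m_0(\sigma)-\sum_{\nu\ge1}\bar\xi^\nu_A\,m_\nu(\sigma)$$
vanishes on $V$. Add to it a generic form vanishing on $V$, of modulus at most $1/100$ on the hypercube. The resulting form $f$ vanishes at a vertex of $\{-1,+1\}^{D\cup A}$ only if that vertex lies in $V$.

For small $\rho$, w.h.p., $V$ contains no nonzero vector with at most $\rho N$ nonzero entries. Such a vector would make $\xi^0,\dots,\xi^P$ linearly dependent on some $D'\subseteq D$ with $|D\setminus D'|\le\rho N$. A $k$-dimensional subspace contains at most $2^k$ sign vectors [23], so for fixed $D'$ this has probability at most $2^{P+1-|D'|}$. A union bound over $D'$ gives $2^{1-(2\epsilon-\rho-H(\rho))N}\to0$.

Decrease $\rho$ if necessary. By (9), every $\sigma$ within distance $\rho N$ of $\xi^\mu$ then satisfies
$$|f(\sigma)|,\quad|\bar\sigma_A|,\quad\max_{0\le\nu\le P}|m_\nu(\sigma)-\delta_{\mu\nu}|\ \le\ 1/10.\tag{10}$$
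Moreover, $f(\sigma)\ne0$ unless $\sigma$ agrees with $\xi^\mu$ on $D\cup A$.

**Couplings.** Choose $\Lambda$ so that $\Lambda|f|>2$ at every vertex where $f\ne0$. Set $(J\sigma)_i=M_i(\sigma)+\delta R_i(\sigma)$, where
$$M_i=\begin{cases}\sigma_i-m_0+3f&i\in D,\\ \sigma_i+m_0-\Lambda f&i\in A,\\ \sum_{\nu'\ge1}\xi_i^{\nu'}m_{\nu'}+N\xi_i^\nu(2m_\nu-tf)&i=(\nu,t)\in B,\end{cases}$$
$$R_i=\sum_{j=(\nu,t)\in B}\xi_i^\nu\,(\xi_j^\nu\sigma_j+t\,m_0).$$
Take $\delta>0$ so small that $\delta|R_i|<|M_i|$ at every vertex where $M_i\ne0$.

If $\sigma$ agrees with $\xi^\mu$ on $D\cup A$, every $M_i$ has sign $\xi_i^\mu$. So the patterns are stored, and errors confined to $B$ disappear in one step. For any other cue in the ball, put $s=-\operatorname{sign}f(\sigma)$.

**Step 1.** By (10), $D$ keeps its state and $A$ becomes constantly $s$. The forms $m_\nu$ are unchanged, and now $|f-s|\le1/5$.

**Step 2.** The set $D$ becomes constantly $s$, and $A$ becomes constantly $-s$. On $B$, the first term of $M_i$ is $O(\sqrt N)$ by (9), while $|2m_\nu-tf|\ge3/5$. Hence, after the update, $\xi_j^\nu\sigma_j=-ts$ for all $j=(\nu,t)$, with the single exception $\xi^\mu_j\sigma_j=+1$ at $j=(\mu,s)$.

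**Step 3.** Now $m_0=s$, $f=0$ and $m_\nu=0$ for $\nu\ge1$. Every $M_i$ vanishes and $R_i=2\xi_i^\mu$, so the next state is $\xi^\mu$.

A sufficiently small generic perturbation of $J$ removes any vanishing fields elsewhere on the hypercube without changing these trajectories. ∎
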